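# A Data-Rate Theorem for Local Tracking Control of Generic Physically Coupled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much communication a nonlinear multi-agent system needs for local tracking without residual error. The agents are physically coupled and share a clock, and each sensor is linked only to its own controller, through its own asynchronous network of finite capacity. The references start at an unknown point of a compact invariant set, may be chaotic, and are driven by a known periodic feedforward input. We first show that exponential tracking requires the total capacity of each strongly connected component of the coupling graph to be at least an explicit entropy of that component. Next, the strict inequalities are shown to suffice for local exponential tracking that is robust to small disturbances and measurement noise. This part assumes that each agent can control and observe the linearization of its component and can distinguish the references that affect it. Furthermore, for autonomous agents with additive inputs and linear outputs, this assumption is proved to hold for an open dense set of dynamics on every graph. Finally, one example gives the threshold in closed form, and another shows that the assumption cannot be dropped.

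## I. Introduction

In a networked multi-agent system (MAS), the agents interact physically while their feedback loops are closed over separate communication networks. Ren and Dimarogonas [1] studied tracking control in this architecture, with one asynchronous event-triggered network per agent. They derived sufficient bounds on the maximally allowable sampling period (MASP) and the maximally allowable delay (MAD) of each network. As in the single-network theory [2], their packets carry real numbers, and their error bound contains a residual term caused by the transmission of the reference. They propose tracking under a limited data rate as a further problem. The basic question is which networks allow the tracking error to vanish when coders and controllers can be designed freely.

For a single channel, exact data rates are known for local stabilization of an equilibrium [3], for stabilization of certain hyperbolic sets [4], and for remote estimation [5]–[7]. For nonlinear tracking and controlled synchronization, [8], [9] give sufficient rates. For several channels, tight results are available for linear time-invariant plants [10]–[12], where controllers can signal through the plant. Kawan and Delvenne [13] treat nonlinear subsystems that are uncoupled and whose coders know the entire state. They describe the problem with separate sensor-to-actuator channels as essentially open. We know of no exact capacity region for coupled nonlinear agents with local measurements.

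Our first contribution is such a region. Up to its boundary, and under the controllability and observability conditions of Assumption 3, local tracking at the rate $2^{-\alpha t}$ is possible exactly when

$$\sum_{i\in S}C_i>H_S(\alpha)\quad\text{for every strongly connected component } S.$$

Here $C_i$ is the capacity of network $i$, and $H_S(\alpha)$ is a worst-case volume growth rate along the references. Thus the networks of a component act as one network, although no link joins two agents. Moreover, no capacity is spent on describing the reference. The lower bound holds even when the reference is known to everyone, and it is matched by controllers that never estimate it. For fixed-size packets and for periodic event-triggered networks, this yields the exact tradeoff among MASPs, packet sizes and event rates.

Our second contribution is that Assumption 3 is generic on every coupling graph, for autonomous agents with additive inputs and linear outputs. Joly [14] proved that one cell of a generic strongly connected network determines the whole trajectory. We need, and prove, that the linearization along every trajectory is also controllable and observable from one cell.

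Unlike the guarantees in [1], ours are local. We also assume a common clock, references in a compact invariant set, and a known periodic feedforward input.

Section II collects preliminaries, and Section III formulates the problem. Section IV introduces the entropy and a universal codebook. The coding mechanisms and the main results are in Section V, and genericity is treated in Section VI. Sections VII and VIII contain examples and conclusions. The proofs are in the appendices.

## II. Preliminaries

$\mathbb N:=\{0,1,\dots\}$, $|\cdot|$ is the Euclidean norm, and $\log$ has base 2. The letter $c$ denotes constants that may change from line to line. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

$$\omega(M):=\prod_j\max\{1,\sigma_j\}=\max_{p\ge0}\sigma_1\cdots\sigma_p .$$

Then $\omega(MM')\le\omega(M)\omega(M')$.

### A. Lyapunov Exponents

Let $T$ be a continuous injective map of a compact metric space into itself, and let $A(x)$ be an invertible matrix depending continuously on $x$. Put $A_k(x):=A(T^{k-1}x)\cdots A(x)$. For an ergodic measure $\mu$, let $\chi_1\ge\chi_2\ge\cdots$ be the Lyapunov exponents in base 2. We use two known facts.

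**Fact 1** ([15], with Oseledets' theorem). The limit of $k^{-1}\max_x\log\omega(A_k(x))$ exists and equals the supremum of $\sum_j\max\{0,\chi_j\}$ over the ergodic measures.

**Fact 2** ([16, Theorem S.2.10]). For each $\epsilon>0$ and $\mu$-almost every $x$, there are invertible matrices $Z_k$ with $k^{-1}\log\|Z_k^{\pm1}\|\to0$ such that $Z_{k+1}A(T^kx)Z_k^{-1}$ is block diagonal. Each distinct exponent $\chi$ has one block. Its size is the multiplicity of $\chi$, and its singular values lie in $[2^{\chi-\epsilon},2^{\chi+\epsilon}]$.

### B. Graph Theory

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$. Its strongly connected components are called *groups*. For a group $S$, the set $\bar S$ consists of $S$ and all nodes with a path to $S$. The nodes of $\bar S\setminus S$ are *upstream* of $S$. We write $x^S:=(x^i)_{i\in S}$.

## III. Problem Formulation

### A. Tracking Problem of Networked MAS

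Agent $i$ and its reference are

$$\dot x^i_{\rm p}=f^i(x_{\rm p},u^i_{\rm f}+u^i_{\rm c})+w^i_1,\qquad y^i_{\rm p}=g^i(x^i_{\rm p})+w^i_2,\tag{1}$$

$$\dot x^i_{\rm r}=f^i(x_{\rm r},u^i_{\rm f})+w^i_3,\qquad y^i_{\rm r}=g^i(x^i_{\rm r})+w^i_4.\tag{2}$$

The stacked states $x_{\rm p},x_{\rm r}$ lie in $\mathbb R^d$, and $f^i,g^i$ are $C^2$. The map $f^i$ depends on $x^j$ only if $j=i$ or $\mathcal G$ has an edge from $j$ to $i$. The feedback input is $u_{\rm c}$. The feedforward input $u_{\rm f}$ is known, continuous and periodic (possibly constant), and the unit of time is chosen to be a period. The piecewise continuous signal $w$ collects all disturbances and noises. The tracking error is $\eta:=x_{\rm p}-x_{\rm r}$.

Let $\varphi(t,x)$ be the solution of (2) with $w=0$ and $\varphi(0,x)=x$.

**Assumption 1.** A nonempty compact set $K$ is given such that the solutions from $K$ exist on $[0,1]$ and $\varphi(1,K)\subset K$. The references to be tracked satisfy $x_{\rm r}(k)\in K$ for all $k\in\mathbb N$.

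The last condition follows from $x_{\rm r}(0)\in K$ if $w_3=0$, or if $\varphi(1,K)\subset\operatorname{int}K$ and $w_3$ is small.

Coder $i$ sees the history of $(y^i_{\rm p},y^i_{\rm r})$ and writes to network $i$. Controller $i$ sees only what network $i$ delivers, and generates $u^i_{\rm c}$. These devices are deterministic and causal. They know the model, the set $K$ and the current time.

**Definition 1.** An exponent $\alpha>0$ is *achievable* if, for every $\theta\in(0,1)$, there are coders, controllers and $c,\delta>0$ such that

$$|\eta(t)|+|u_{\rm c}(t)|\le c\,2^{-\alpha t}|\eta(0)|^\theta+c\sup_{s\le t}2^{-\alpha(t-s)}|w(s)|^\theta\tag{3}$$

for all $t\ge0$, all references and all network timings, whenever $|\eta(0)|\le\delta$ and $\sup|w|\le\delta$.

This is a local form of the input-to-state stability that [1] postulates for the system without networks. It has no network-induced residual, and the size of $w$ is not known to the devices.

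### B. Information Transmission over Multiple Networks

A *timing* of a network is an admissible sequence of sampling times and delays. Timings of different networks can be combined arbitrarily. Capacity is defined in the manner of [12].

**Assumption 2.** Network $i$ has a capacity $C_i\in[0,\infty)$, in the following sense.

- (a) Let $0<R<C_i$, and let $\tau$ be large enough. In each of any prescribed sequence of non-overlapping windows of length $\tau$, the coder can convey $\lfloor R\tau\rfloor$ bits without error, under every timing.
- (b) There is a timing under which, for any coder, the data received on $[0,t]$ take at most $2^{C_it+o(t)}$ values.

Two standard networks satisfy this assumption.

*Aperiodic network.* As in [1], the sampling intervals lie in $[\varepsilon_i,T_i]$, the delays are at most $\Delta_i$, and packets arrive in order. A packet of $b_i$ bits is sent at every sampling time. Then $C_i=b_i/T_i$. For (a), send a nonzero marker followed by the data, finish more than $\Delta_i$ before the window ends, and send zero packets otherwise. For (b), take intervals of length $T_i$ and zero delays.

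*Periodic event-triggered network.* The sampling period is $T_i$, with any known offset, and the delays are less than $T_i$. At each sampling time the coder either stays silent or sends $b_i$ bits. At most $p_ik+O(1)$ of the first $k$ samples may trigger a transmission, where $p_i\le2^{b_i}/(2^{b_i}+1)$. Counting the admissible words, as in [17], gives $C_i=(\mathfrak h(p_i)+p_ib_i)/T_i$, where $\mathfrak h$ is the binary entropy.

## IV. Linearized Model and Universal Codebook

For a group $S$, linearize its own equations along $(\varphi(t,x),u_{\rm f}(t))$:

$$\dot v=A_S(t,x)v+\sum_{i\in S}B_i(t,x)u^i_{\rm c},\qquad\text{with outputs } D_i(t,x)v.\tag{4}$$

Here $A_S=\partial f^S/\partial x^S$, $B_i=\partial f^S/\partial u^i$ and $D_i=\partial g^i/\partial x^S$. Let $\Phi_S(t,x)$ be the transition matrix from time $0$. These matrices depend only on $x^{\bar S}$, which ranges over the projection $K_S$ of $K$. Define

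$$H_S(\alpha):=\lim_{k\to\infty}\frac1k\max_{x\in K}\log\omega\big(2^{\alpha k}\Phi_S(k,x)\big).\tag{5}$$

This function is nonnegative, nondecreasing and Lipschitz in $\alpha$. By Fact 1, it equals $\sup_\mu\sum_j\max\{0,\chi_j+\alpha\}$. If the system is autonomous, $\mathcal G$ is strongly connected and $K$ is the closure of its interior, then $H_S(0)$ is the restoration entropy of the reference system [5], [6].

A quantizer of optimal size is normally aligned with the expanding directions of $\Phi_S$. These directions depend on the reference, which the controllers do not know. The next lemma gives one codebook that serves all directions with negligible loss of rate.

**Lemma 1.** For each $m\ge1$ there is $c_m$ with the following property. For every $\gamma\ge0$ there is a finite set $\mathcal A(\gamma)\subset[-2^m,2^m]^m$ with

$$\log\#\mathcal A(\gamma)\le\gamma+c_m\log(\gamma+2).$$

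If $M$ has $m$ columns, at most $m$ rows and $\log\omega(M)\le\gamma$, and if $|a_0|\le1$, then some $a\in\mathcal A(\gamma)$ satisfies $|M(a-a_0)|\le1$.

The proof is in Appendix A. The lemma is a bounded variant of the Danzer sets of Bambah and Woods [18], which meet every convex set of a given volume; see also [19]. The rounding rule is Babai's [20].

## V. Tracking Performance Analysis

### A. Assumptions

The following assumption is needed only for sufficiency.

**Assumption 3.** For every group $S$ and every $i\in S$:

- (a) For all $x\in K$, system (4) is controllable on $[0,1]$ from $u^i_{\rm c}$ alone, and observable on $[0,1]$ from $D_iv$ alone.
- (b) If two points of $K$ give the same output $g^i(\varphi^i(t,\cdot))$ on $[0,1]$, then their $\bar S$-coordinates agree.

### B. Decentralized Coding Mechanisms

Fix a group $S$, a number $\theta\in(0,1)$, and $\alpha>0$ with $\sum_{i\in S}C_i>H_S(\alpha)$. Write $\Phi=\Phi_S$. Only the agents in $S_+:=\{i\in S:C_i>0\}$ are active, and the others apply $u^i_{\rm c}=0$. One active agent, labeled 1, is the *leader*. All choices below are made by fixed rules known to every coder.

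*1) Pulses.* A pulse is a dyadic step input on a unit interval with integer endpoints, parametrized linearly by $a\in\mathbb R^m$. If agent $i$ applies the pulse $a$ on $[0,1]$ and no other input acts, then (4) gives

$$v(t)=\Phi(t,x)\big(v(0)+G_i(x)a\big),\qquad t\ge1,$$

with $G_i$ continuous. The spaces of dyadic step functions are nested and have dense union in $L^2$. Hence, by Assumption 3(a) and compactness, one step size makes every $G_i(x)$, $x\in K_S$, surjective. Rescale the parametrization so that the image of the unit ball under each $G_i(x)$ contains the unit ball.

*2) Rounds.* Choose $\beta>\alpha$ and rationals $R_i\in(0,C_i)$, $i\in S_+$, with $R:=\sum R_i>H_S(\beta)$. A *round* has integer length $P$ and is divided into slots of integer lengths $\ell_i:=PR_i/R$. By (5),

$$\gamma_i:=\max_{x\in K_S}\log\omega\big(2^{\beta\ell_i}\Phi(\ell_i,x)G_i(x)\big)\le H_S(\beta)\ell_i+o(P).$$

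Put $\mathcal A_i:=\mathcal A(\gamma_i)$. Since $R\ell_i=R_iP$, we can fix $P$ so large that network $i$ conveys at least one bit, and any element of $\mathcal A_i$, in time $P$. By Lemma 1, for all $x\in K_S$ and $|v|\le1$ there is $a\in\mathcal A_i$ with

$$\big|\Phi(\ell_i,x)\big(v+G_i(x)a\big)\big|\le2^{-\beta\ell_i}.\tag{6}$$

Each network will transmit during the whole round, while its controller acts only in its own slot. The coders must therefore agree in advance on a common plan.

*3) Plans.* Let $\kappa:=\dim x^{\bar S}+\dim x^S+1$. Number the parity classes $z\bmod2$ of $\mathbb Z^\kappa$ by $q(z)\in\{1,\dots,2^\kappa\}$. Choose a finite set $\mathcal A_0$ of *probes* such that, for all $x\in K_S$ and $s\in[0,2^\kappa]$, some $a\in\mathcal A_0$ satisfies

$$\big|[\Phi(1,x)G_1(x)a]_1-s\big|\le1/32,\tag{7}$$

where $[\cdot]_1$ is the first coordinate. A fine grid in a large ball has this property.

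Let $J$ be a large integer and $L:=J^2$. Choose an integer $h=O(\log J)$ such that each active network conveys a probe and one of $2L+3$ commands in time $h$. Put

$$t_1:=1+h,\qquad t_2:=t_1+2+h+P,\qquad n:=t_2+JP.$$

Time is divided into *frames* of length $n$. Within a frame, time is measured from its start, and $[t_2,n]$ consists of $J$ rounds.

Let $\epsilon\in(0,1/2]$. To each $z=(z_x,z_v,z_r)\in\mathbb Z^\kappa$ associate:

- a point $\bar x\in K_S$ nearest to $\epsilon z_x$;
- a unit vector $\bar v$ nearest to $\epsilon z_v$;
- the size $\bar e:=2^{\epsilon z_r}$ and the scale $\rho(z):=2^{\lceil\epsilon z_r\rceil+1}\in[2\bar e,4\bar e)$.

The *plan* of $z$ is obtained by simulating (4) along $\varphi(\cdot,\bar x)$ from $v(0)=\bar e\bar v$. At time $t_1$ the leader applies the pulse $\rho a$, where $a$ satisfies (7) for $x=\varphi(t_1,\bar x)$ and $s=q(z)\bar e/\rho$. Then $|v(t_2)|\le\rho\Gamma$, where $\Gamma\ge1$ is independent of $z$ and $\epsilon$, and $\log\Gamma=O(\log J)$.

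In a slot of agent $i$ that starts at time $t\ge t_2$, the plan applies the pulse $\rho\Gamma2^{-\beta(t-t_2)}a$. The codeword $a\in\mathcal A_i$ is chosen by (6) for the point $\varphi(t,\bar x)$ and the vector $v(t)/(\rho\Gamma2^{-\beta(t-t_2)})$. By induction over the slots, this vector has norm at most 1, and

$$|v(n)|\le\rho\Gamma2^{-\beta JP}.\tag{8}$$

*4) Scale commands.* Controller $i$ stores a power of two $s_i$, initially 1, which its coder also knows. To request a scale $\rho_i$, the coder sends one of the following commands:

- *set* $s_i\leftarrow\rho_i$, if $2^{-L}\le\rho_i/s_i\le2^L$;
- *shrink* $s_i\leftarrow2^{-L}s_i$, if $\rho_i/s_i<2^{-L}$;
- *reset* $s_i\leftarrow1$, if $\rho_i/s_i>2^L$.

A controller applies pulses in a frame only after a *set* command in that frame, and uses $s_i$ as $\rho$. This is a variant of the zooming technique of [21].

*5) Operation of a frame.*

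1. No input acts on $[0,1]$. Coder $i$ chooses $\tilde x_i\in K_S$ whose nominal output is closest to $y^i_{\rm r}$ in the supremum norm. It then chooses $\tilde\eta_i$ as the vector $v$ for which $D_i(t,\tilde x_i)\Phi(t,\tilde x_i)v$ is closest to $y^i_{\rm p}-y^i_{\rm r}$ in $L^2[0,1]$. If $\tilde\eta_i=0$, its command in this frame is *shrink*. Otherwise it forms
$$\xi_i:=\epsilon^{-1}\big(\tilde x_i,\ \tilde\eta_i/|\tilde\eta_i|,\ \log|\tilde\eta_i|\big).$$
2. The leader rounds $\xi_1$ to a nearest $z_1\in\mathbb Z^\kappa$. During $[1,t_1]$ it requests $\rho_1:=\rho(z_1)$ and sends the probe of $z_1$, which is applied on $[t_1,t_1+1]$.
3. No input acts on $[t_1+1,t_1+2]$. Each other coder repeats the estimation there and obtains $\tilde\eta_i'$. It rounds
$$\big[\tilde\eta_i'-\Phi(t_1+1,\tilde x_i)\tilde\eta_i\big]_1\big/|\tilde\eta_i|\tag{9}$$
to a nearest element of $\{1,\dots,2^\kappa\}$, and takes $z_i$ nearest to $\xi_i$ in that parity class. It requests $\rho_i:=\rho(z_i)$ during the next $h$ time units.
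4. Coder $i$ sends its own codewords from the plan of $z_i$, each during the $P$ time units before the corresponding round. Its controller applies them in its slots.

**Remark 1.** Independent rounding of noisy estimates can give different plans, however small the noise is. The probe removes this ambiguity by sending $\kappa$ parity bits per frame through the plant. Signaling through the plant appears in [11], [12], and the use of parities follows coding with side information [22]. □

### C. Capacity Region

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\alpha>0$, and suppose that $\sum_{i\in S}C_i<H_S(\alpha)$ for some group $S$. Then there are $x_{\rm r}(0)\in K$ and network timings with the following property. For $w=0$, any coders and controllers, and any initial states of the agents outside $S$, the set of $x^S_{\rm p}(0)$ for which

$$|\eta(t)|+|u_{\rm c}(t)|=O(2^{-\alpha t})$$

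has Lebesgue measure zero. In particular, $\alpha$ is not achievable.

**Theorem 2.** Let Assumptions 1–3 hold and let $\alpha>0$. If $\sum_{i\in S}C_i>H_S(\alpha)$ for every group $S$, then $\alpha$ is achievable.

Both theorems are proved in Appendix B. Substituting the capacities from Section III-B gives the following tradeoffs.

**Corollary 1.** Let Assumptions 1 and 3 hold, let $\mathcal G$ be strongly connected, and write $H$ for the entropy of its only group. For aperiodic and for periodic event-triggered networks, respectively, $\alpha>0$ is achievable if

$$\sum_{i=1}^N\frac{b_i}{T_i}>H(\alpha),\qquad\qquad\sum_{i=1}^N\frac{\mathfrak h(p_i)+p_ib_i}{T_i}>H(\alpha).$$

It is not achievable if the corresponding sum is less than $H(\alpha)$. The threshold for achieving some positive exponent is $H(0)$.

Hence no individual MASP needs an upper bound, provided the other networks supply the missing capacity. The MADs do not enter the threshold, although they affect $c$ and $\delta$ in (3).

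**Remark 2.** Let $\mathcal G$ be strongly connected. The proofs apply equally to any finite family of networks, each leading from the sensor of some agent to the actuator of some agent. Each network gets its own slot, and uses the outputs at one end and the input at the other. Again only the total capacity matters. Under Assumptions 1–3, this answers the question of [13] for local tracking on such graphs, up to the boundary. □

## VI. Generic Agents

We now show that Assumption 3 excludes only exceptional dynamics. Consider

$$f^i(x,u^i)=F^i(x)+B^iu^i,\qquad u_{\rm f}=0,$$

with fixed nonzero matrices $B^i$ and fixed nonzero linear maps $g^i$. A single scalar input and output per agent is allowed.

Let $\Omega$ be a product of compact convex bodies, one in the state space of each agent, and let $Q\subset\operatorname{int}\Omega$ be compact. For $2\le r<\infty$, let $\mathcal X$ be the Banach space of $C^r$ vector fields $F$ on $\Omega$ that respect $\mathcal G$. Let $\mathcal X_Q$ be the open subset for which the solutions from $Q$ stay in $\operatorname{int}\Omega$ during $[0,1]$.

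**Theorem 3.** For every directed graph $\mathcal G$, there is an open dense subset of $\mathcal X_Q$ on which Assumption 3 holds for all $K\subset Q$.

The proof is in Appendix C. Its treatment of Assumption 3(b) follows the propagation argument of Joly [14]. For these generic dynamics, Theorems 1 and 2 determine the capacity region up to its boundary.

## VII. Examples

### A. Two Coupled Robot Arms

Take the arms of [1] with a spring coupling and only the angles measured:

$$\ddot q_i=-a_i\sin q_i+k_{\rm s}(q_{3-i}-q_i)+c_i(u^i_{\rm f}+u^i_{\rm c}),\qquad y^i=q_i,$$

where $a_1=1.962$, $a_2=2.943$, $c_i>0$ and $k_{\rm s}=0.2$. Each equation expresses the other angle through its own angle and acceleration. The same is true of the linearization and its adjoint, so Assumption 3 holds.

The linearization is $\ddot v=M(t)v$, where

$$M(t)=\operatorname{diag}(-a_i\cos q_i)-k_{\rm s}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

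Its value $M_+$ at the upright position has eigenvalues $\mu_1\approx2.782$ and $\mu_2\approx1.723$. In the coordinates $(M_+^{1/2}v,\dot v)$, the symmetric part of the system matrix has eigenvalues $\pm\sigma_j(X)$, where $X:=\frac12(M+M_+)M_+^{-1/2}$. Volumes of every dimension therefore grow at most at the rate $\sigma_1(X)+\sigma_2(X)$.

This sum is convex in the two cosines, so it suffices to check the four extreme values. At $M=M_+$ it equals $\sqrt{\mu_1}+\sqrt{\mu_2}\approx2.981$. At the other three it is at most $(a_2+2k_{\rm s})/\sqrt{\mu_2}<2.55$. Thus

$$H(0)\le(\sqrt{\mu_1}+\sqrt{\mu_2})/\ln2\approx4.30\ \text{bit/s},$$

with equality if $u_{\rm f}=0$ and $K$ contains the upright equilibrium.

Consider that case with 8-bit packets. Local exponential tracking is possible for the MASPs $(3.7,3.7)$ s and $(2,25)$ s, and impossible for $(3.75,3.75)$ s. For two identical event-triggered networks with the period $0.015$ s used in [1], the critical fraction of triggering samples lies between $0.17\%$ and $0.18\%$. These are limits of feasibility, and the radius $\delta$ given by our construction may be very small.

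### B. A Nongeneric System

Let $K=\{0\}$, $y^i=x^i$, and

$$\dot x^1=x^1+x^2+u^1_{\rm c},\qquad\dot x^2=x^1+x^3+u^2_{\rm c},\qquad\dot x^3=x^2+(1+\varsigma)x^3+u^3_{\rm c}.$$

For $\varsigma=0$, the difference $\zeta=x^1-x^3$ satisfies $\dot\zeta=\zeta+u^1_{\rm c}-u^3_{\rm c}$. One input on $[0,t]$ keeps $\zeta$ within a fixed bound only for an interval of initial values of length $O(\mathrm e^{-t})$. Hence $C_1+C_3\ge1/\ln2$ is necessary however large $C_2$ is, and Theorem 2 fails without Assumption 3.

For $\varsigma\ne0$, no eigenvector of the symmetric system matrix has a zero entry. Assumption 3 then holds, and network 2 alone suffices whenever $C_2>H(0)$.

## VIII. Conclusions

We determined, up to its boundary, the capacity region for local exponential tracking of generic physically coupled agents over separate asynchronous networks. It is described by one inequality for each strongly connected component. Inside the region, the tracking error has no network-induced residual. Global tracking at these rates, feedforward inputs that are not known in advance, and devices without a common clock are left open.

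## Appendix A: Proof of Lemma 1

Let $\mathcal A(\gamma)$ be the union of the grids

$$\big(2^{-k_1}\mathbb Z\times\cdots\times2^{-k_m}\mathbb Z\big)\cap[-2^m,2^m]^m$$

over all $k\in\mathbb N^m$ with $\sum k_j\le\gamma':=\gamma+m(1+\log m)$. There are at most $(\gamma'+1)^m$ grids, each with at most $2^{\gamma'+m(m+2)}$ points. This proves the bound on the cardinality.

Add zero rows to make $M$ square. The set $\mathcal A(\gamma)$ is invariant under permutations of the coordinates. By QR factorization with column pivoting, we may therefore assume that $M$ is an orthogonal matrix times an upper triangular matrix $(r_{jl})$ with

$$r_{11}\ge\cdots\ge r_{mm}\ge0,\qquad|r_{jl}|\le r_{jj}.$$

The product $r_{11}\cdots r_{pp}$ is the volume spanned by the first $p$ columns of $M$, so it is at most $\omega(M)$. Hence the integers $k_j:=\lceil\log(m\max\{1,r_{jj}\})\rceil$ satisfy $\sum k_j\le\gamma'$.

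Write $z=a-a_0$. For $j=m,\dots,1$, choose the $j$th coordinate of $a$ in $2^{-k_j}\mathbb Z$ so that

$$\Big|z_j+\sum_{l>j}\frac{r_{jl}}{r_{jj}}z_l\Big|\le2^{-k_j},$$

with $0/0:=0$. Then $|\sum_lr_{jl}z_l|\le1/m$ for every $j$, so $|Mz|\le1$. Also $|z_j|\le1+\sum_{l>j}|z_l|$, which gives $|z_j|\le2^{m-j}$. Thus $a\in[-2^m,2^m]^m$. ∎

## Appendix B: Proofs of Main Results

### A. Proof of Theorem 1

**Step 1: Choice of the Reference.** Put $C:=\sum_{i\in S}C_i$ and $d_S:=\dim x^S$. By Fact 1, some ergodic measure of $\varphi(1,\cdot)$ on $K$ satisfies

$$\bar H:=\sum_{j=1}^p(\chi_j+\alpha)>C,$$

where $p\ge1$ is the number of exponents of $\Phi_S$ greater than $-\alpha$. Choose $\epsilon>0$ with $3p\epsilon<\bar H-C$, and with $2\epsilon<\chi_p-\chi_{p+1}$ if $p<d_S$. Take $x_{\rm r}(0)=x$ and $Z_k$ from Fact 2, so that

$$Z_{k+1}\Phi_S(1,\varphi(k,x))Z_k^{-1}=\operatorname{diag}(U_k,V_k).$$

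Here $U_k$ is $p\times p$, its singular values are at least $2^{\chi_p-\epsilon}$, and

$$\log|\det U_k|\ge\sum_{j\le p}(\chi_j-\epsilon),\qquad\|V_k\|\le2^{\chi_{p+1}+\epsilon}.$$

The block $V_k$ is absent if $p=d_S$. Use the timings of Assumption 2(b).

**Step 2: Reduction to Fixed Inputs.** Fix the devices and the initial states outside $S$. The upstream closed loop does not depend on $x^S_{\rm p}$, so its trajectory is fixed. It suffices to show, for each integer $c_0$, that the set $E$ of $\eta^S(0)$ with $|\eta(t)|+|u_{\rm c}(t)|\le c_02^{-\alpha t}$ for all $t$ is null. We may assume that the upstream error obeys this bound, since otherwise $E$ is empty.

For an integer $n$, the points of $E$ generate at most $2^{Cn+o(n)}$ inputs $u=u^S_{\rm c}|_{[0,n]}$. For each of them, let $E(u)$ be the compact set of $\eta^S(0)$ whose solution under the fixed input $u$ satisfies $|\eta^S(t)|\le c_02^{-\alpha t}$ on $[0,n]$. These sets cover $E$. All constants below are independent of $n$ and $u$.

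**Step 3: Invariant Cone.** The difference of two solutions starting in $E(u)$ solves a linear equation. Since $f$ is $C^2$, its matrix differs from $A_S(t,x)$ by at most $c2^{-\alpha t}$. Let $z_k$ be $Z_k$ times this difference at time $k$. Then

$$z_{k+1}=\big(\operatorname{diag}(U_k,V_k)+\Pi_k\big)z_k,\qquad\|\Pi_k\|\le c\|Z_{k+1}\|\|Z_k^{-1}\|2^{-\alpha k}\to0.$$

Split $z_k=(z_k',z_k'')$ with $z_k'\in\mathbb R^p$. If $|z_k''|\le|z_k'|$, then $|\Pi_kz_k|\le2\|\Pi_k\||z_k'|$. By the gap between $U_k$ and $V_k$, there is $k_0$ such that, for $k_0\le k<n$,

$$|z_k''|\le|z_k'|\ \Longrightarrow\ |z_{k+1}''|\le|z_{k+1}'|\ \text{ and }\ |U_k^{-1}z_{k+1}'|\ge2^{-\epsilon}|z_k'|.\tag{B.1}$$

**Step 4: Volume Estimate.** Consider the solutions from $E(u)$ for which the last $d_S-p$ coordinates of $Z_{k_0}\eta^S(k_0)$ have a prescribed value. Let $Y_k\subset\mathbb R^p$ be the compact set formed by the first $p$ coordinates of $Z_k\eta^S(k)$ for these solutions.

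Any two of them have $z''_{k_0}=0$, so (B.1) applies for $k_0\le k<n$. Thus $Y_k$ is the image of $U_k^{-1}Y_{k+1}$ under a $2^\epsilon$-Lipschitz map, and

$$\operatorname{vol}Y_k\le2^{p\epsilon}|\det U_k|^{-1}\operatorname{vol}Y_{k+1}.$$

The set $Y_n$ lies in a ball of radius $c2^{(\epsilon-\alpha)n}$. Hence $\operatorname{vol}Y_{k_0}\le c2^{-(\bar H-3p\epsilon)n}$.

The prescribed coordinates range over a bounded set. By Liouville's formula, the Jacobian determinant of the flow from time $0$ to $k_0$ is bounded away from zero on $E(u)$. Fubini's theorem now gives $\operatorname{vol}E(u)\le c2^{-(\bar H-3p\epsilon)n}$. The outer measure of $E$ is therefore at most $c2^{(C-\bar H+3p\epsilon)n+o(n)}$, which tends to zero. ∎

### B. Proof of Theorem 2

Steps 1–3 analyze the mechanism of Section V-B for one group, with the upstream error treated as a disturbance. Put

$$\varpi(t):=\max\{|w(t)|,|\eta^{\bar S\setminus S}(t)|\},\qquad e_k:=|\eta^S(kn)|,\qquad W_k:=\sup_{[kn,(k+1)n]}\varpi.$$

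In Steps 1 and 2 we consider one frame and drop the index $k$. We write $x=x^{\bar S}_{\rm r}(0)$ and assume $e,W\le\delta_1$, where $\delta_1$ is chosen last.

**Step 1: Bound in an Arbitrary Frame.** On $[0,1]$, we have $|y^i_{\rm p}-y^i_{\rm r}|\le c(e+W)$. The observability Gramians are uniformly positive definite on $K_S$, so $|\tilde\eta_i|\le c(e+W)$. Whatever parity is decoded, $|z_i-\xi_i|_\infty\le1$. Hence

$$\rho_i\le8|\tilde\eta_i|\le c(e+W),$$

and every pulse has amplitude at most $c\Gamma(e+W)$. These constants $c$ do not depend on $J$ or $\epsilon$. Gronwall's inequality, with Lipschitz constants on a fixed neighborhood of the nominal references, gives

$$|\eta^S(t)|+|u^S_{\rm c}(t)|\le\Lambda\Big(e+\sup_{[0,t]}\varpi\Big),\qquad0\le t\le n.\tag{B.2}$$

Here $\Lambda\ge1$ is independent of $\epsilon$, and $\log\Lambda=O(J)$. For small $\delta_1$, the solutions stay in that neighborhood and all $s_i$ remain at most 1.

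Put $\lambda:=2^{-\alpha n}$. Since $n=JP+O(\log J)$, $\beta>\alpha$ and $L=J^2$, we can fix $J$ such that

$$8\Gamma2^{-\beta JP}\le\lambda/2,\qquad2^{(1-\theta)L/2}\ge16\Lambda/\lambda.\tag{B.3}$$

**Step 2: Agreement and Contraction.** Call the frame *quiet* if $W<\nu e$, where $\nu\in(0,1]$. We show that $\epsilon$, and then $\nu$ and $\delta_1$, can be chosen so that every quiet frame has two properties:

- (Q1) Every active coder requests a scale $\rho_i\in[e,8e]$.
- (Q2) If all commands are *set*, then $|\eta^S(n)|\le\lambda e$.

Below, $o(1)$ tends to zero uniformly as $(\nu,\delta_1)\to0$. By (B.2) and Taylor's formula, $\eta^S$ differs by $O(e^2+W)=o(1)e$ from the solution of (4) along $\varphi(\cdot,x)$ with the same initial value and input. The same holds for the output differences.

The nominal outputs of $\tilde x_i$ and $x$ differ by $O(W)$. By Assumption 3(b), the output map is a continuous injection on the compact set $K_S$, so its inverse is uniformly continuous. Together with the bound on the Gramians, this gives

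$$|\tilde x_i-x|=o(1),\qquad|\tilde\eta_i-\eta^S(0)|=o(1)e,\qquad|\tilde\eta_i'-\eta^S(t_1+1)|=o(1)e.$$

Let $\xi:=\epsilon^{-1}(x,\eta^S(0)/e,\log e)$. For any fixed $\epsilon$, small $\nu$ and $\delta_1$ ensure $\tilde\eta_i\neq0$ and $|\xi_i-\xi|_\infty\le1/8$. Then $|z_i-\xi|_\infty\le9/8$, which gives (Q1) because $\epsilon\le1/2$. It also shows that the quantities associated with $z_1$ satisfy

$$|\bar x-x|+|\bar v-\eta^S(0)/e|+|\bar e/e-1|=O(\epsilon).\tag{B.4}$$

Suppose that all commands are *set*, so the probe is applied. By (7), (B.4) and $\rho_1<4\bar e$, the number (9) lies within $1/8+O(\epsilon)+o(1)$ of $q(z_1)$. For small parameters, every coder therefore finds the parity class of $z_1$. Since $|z_1-\xi_i|_\infty\le3/4<1$, it follows that $z_i=z_1$.

The applied input is thus exactly the plan of $z_1$. The coefficients of (4) are Lipschitz in $x$ on the frame. Hence (8), (B.4) and (Q1) give

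$$|\eta^S(n)|\le\big(8\Gamma2^{-\beta JP}+O(\epsilon)+o(1)\big)e.$$

By (B.3), this proves (Q2).

**Step 3: Convergence over Successive Frames.** Let $\bar s_k$ be the largest $s_i$, $i\in S_+$, at the start of frame $k$. Define

$$\mathcal V_k:=\max\big\{e_k,\ e_k^\theta(2^{-L/2}\bar s_k)^{1-\theta}\big\}.$$

We claim that $\mathcal V_{k+1}\le\lambda\mathcal V_k$ if frames $k-1$ and $k$ are both quiet.

By (Q1), each of the three commands in frame $k-1$ leaves $s_i\ge e_{k-1}$. In frame $k$ we therefore have

$$\rho_i\le8e_k\le16\Lambda e_{k-1}\le2^Ls_i,$$

so no *reset* occurs.

*Case 1: $\bar s_k\le2^Le_k$.* All commands are *set*, so $e_{k+1}\le\lambda e_k$. Also $2^{-L/2}\bar s_{k+1}\le8\cdot2^{-L/2}e_k\le\lambda e_k$. Hence $\mathcal V_{k+1}\le\lambda e_k\le\lambda\mathcal V_k$.

*Case 2: $\bar s_k>2^Le_k$.* Now $\mathcal V_k\ge2^{(1-\theta)L/2}e_k$, so $e_{k+1}\le2\Lambda e_k\le\lambda\mathcal V_k$ by (B.3). Moreover,

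$$\bar s_{k+1}\le\max\{8e_k,2^{-L}\bar s_k\}\le2^{3-L}\bar s_k.$$

The second term of $\mathcal V$ is thus multiplied by at most $(2\Lambda)^\theta2^{(3-L)(1-\theta)}\le\lambda$. This proves the claim.

Given $k$, let $k_0\le k$ be the smallest index such that frames $k_0,\dots,k-1$ are all quiet. If $k>k_0$, then $\mathcal V_{k_0+1}\le e_{k_0+1}^\theta\le(2\Lambda e_{k_0})^\theta$. Consequently $e_k\le c\lambda^{k-k_0}e_{k_0}^\theta$, and this also holds for $k=k_0$.

Either $k_0=0$, or frame $k_0-1$ is not quiet. In the latter case, (B.2) gives $e_{k_0}\le\Lambda(1+1/\nu)W_{k_0-1}$. Therefore

$$e_k\le c\max\Big\{\lambda^ke_0^\theta,\ \max_{j<k}\lambda^{k-j}W_j^\theta\Big\}.$$

This estimate uses $e_j,W_j\le\delta_1$ only for $j<k$. If $e_0$ and $\sup\varpi$ are small enough, it gives $e_k\le\delta_1$, and so it holds for all $k$ by induction. With (B.2), we obtain

$$|\eta^S(t)|+|u^S_{\rm c}(t)|\le c\max\Big\{2^{-\alpha t}|\eta^S(0)|^\theta,\ \sup_{s\le t}2^{-\alpha(t-s)}\varpi(s)^\theta\Big\}.\tag{B.5}$$

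**Step 4: Interconnection of the Groups.** Choose $\alpha'>\alpha$ for which all capacity inequalities remain strict. Choose $\vartheta\in(0,1)$ with $\vartheta^N\ge\max\{\theta,\alpha/\alpha'\}$. Let every group run its own mechanism with $(\alpha',\vartheta)$ in place of $(\alpha,\theta)$. Put

$$\Xi(t):=\max\Big\{2^{-\alpha't}|\eta(0)|,\ \sup_{s\le t}2^{-\alpha'(t-s)}|w(s)|\Big\}\le\delta\le1.$$

Then $2^{-\alpha'(t-s)}\Xi(s)\le\Xi(t)$ for $s\le t$. Order the groups so that upstream groups come first. For small $\delta$, induction with (B.5) bounds the error and input of the $j$th group by $c\,\Xi(t)^{\vartheta^j}$. Thus $|\eta|+|u_{\rm c}|\le c\,\Xi^{\vartheta^N}$, which implies (3). ∎

## Appendix C: Proof of Theorem 3

Call the scalar coordinates of $x$ *cells*, and identify a set of agents with the set of its cells. For a cell $a$, let $I(a)$ be the set of cells on which $F_a$ may depend. It contains all cells of the same agent. Starting from $a\in S$ and repeatedly passing from a cell $b$ to $I(b)$, one reaches exactly $\bar S$.

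All solutions considered lie in $\operatorname{int}\Omega$. In this proof, *generic* means outside a meager subset of $\mathcal X$.

**Step 1: Dimension Count.** We use the following standard transversality principle. Let $\Psi(F,\zeta)$ be a $C^1$ map from an open subset of $\mathcal X\times\mathbb R^q$ to $\mathbb R^M$, with $M>q$. Then, for generic $F$, there is no $\zeta$ at which $\Psi=0$ and $\partial_F\Psi$ is surjective.

Indeed, near such a zero choose an $M$-dimensional subspace $Y\subset\mathcal X$ on which $\partial_F\Psi$ is invertible, throughout a product of closed balls $\mathcal U\times\mathcal B$. The set of $F\in\mathcal U$ with a zero in $\mathcal B$ is closed. For $F$ in a fixed translate of $Y$, the zeros lie in a $C^1$ manifold of dimension $q<M$, whose projection to that translate is null. The set therefore has empty interior. Since $\mathcal X$ is separable, countably many such products suffice.

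**Step 2: Equilibria.** For generic $F$, every group $S$ and every cell $a\in S$, the subsystem $\bar S$ has two properties:

- (E1) Distinct equilibria differ in cell $a$.
- (E2) At every equilibrium, the Jacobian is observable from $a$, and its $S$-block is controllable from $a$.

For (E1), suppose that equilibria $x,x'$ differ exactly on a nonempty set $\mathcal D\subset\bar S\setminus\{a\}$. Such pairs are described by $\#\bar S+\#\mathcal D$ parameters. The set

$$\mathcal D':=\{b\in\bar S:I(b)\cap\mathcal D\ne\emptyset\}$$

strictly contains $\mathcal D$, because there is a path from $\mathcal D$ to $a$. Consider the equations $F_b(x)=0$ for $b\in\bar S$ and $F_b(x')=0$ for $b\in\mathcal D'$. Their derivative in $F$ is surjective, since $x_{I(b)}\ne x'_{I(b)}$ for $b\in\mathcal D'$. There are more equations than parameters, so Step 1 applies.

For (E2), the product of the two Kalman determinants is a polynomial $\pi$ in the free entries of the Jacobian. Lin's theorem [23] implies that a pattern with free diagonal entries has a controllable realization if every node is reachable from the input. This and its dual show that $\pi\not\equiv0$. At any zero of $\pi$, some partial derivative $\pi'$ of order at least zero vanishes and has nonzero gradient. Apply Step 1 to each of the finitely many maps

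$$\Psi=\big(F^{\bar S}(x),\ \pi'(DF^{\bar S}(x))\big),\qquad\zeta=x^{\bar S}.$$

Affine perturbations of $F$ give surjectivity wherever $\nabla\pi'\ne0$.

**Step 3: Moving Solutions.** Let $x,x'$ solve $\dot x=F(x)$, and let $\dot v=DF(x)v$. Let $p$ solve the adjoint equation of a group $S$,

$$\dot p_a=-\sum_{b\in S}p_b\,\partial_aF_b(x),\qquad a\in S.$$

We claim that, for generic $F$, none of the following functions $\Theta$ vanishes identically near a time at which the condition beside it holds.

| Case | $\Theta$ | Condition |
|---|---|---|
| 1 | $F_a(x)$ | $\dot x_{I(a)}\ne0$ |
| 2 | $F_a(x)-F_a(x')$ | $\dot x_{I(a)}\ne0$ and $x_{I(a)}\ne x'_{I(a)}$ |
| 3 | $DF_a(x)v$ | $\dot x_{I(a)}\ne0$ and $v_{I(a)}\ne0$ |
| 4 | $\sum_{b\in S}p_b\,\partial_aF_b(x)$ | $\dot x_{I(b)}\ne0$ and $p_b\ne0$ for some $b\in S$ with $a\in I(b)$ |

Shift that time to $0$. Put $b:=a$ in Cases 1–3, and write $I:=I(b)$. Let $\zeta$ be the initial value of $(x,x',v,p)$, and let $M:=4d+1$. For rational $\tau>0$, define

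$$\Psi_\tau(F,\zeta):=\big(\Theta(\tau),\Theta(2\tau),\dots,\Theta(M\tau)\big).$$

This map is $C^1$ because $r\ge2$. By Step 1, it suffices to prove that $\partial_F\Psi_\tau$ is surjective for all small $\tau$.

For small $\tau$, one coordinate of $\dot x_I$ is bounded away from zero on $[0,M\tau]$. In addition, the arcs $x_I([0,M\tau])$ and $x'_I([0,M\tau])$ are disjoint in Case 2, $v_I$ does not vanish in Case 3, and $p_b$ does not vanish in Case 4.

Let $\psi$ be a smooth bump function equal to 1 near the origin. For $k=1,\dots,M$, perturb $F_b$ in the direction

$$y\mapsto\psi\big((y_I-x_I(k\tau))/\epsilon\big)\,l_k(y),$$

where

$$l_k(y):=\begin{cases}1,&\text{Cases 1 and 2},\\ \langle v_I(k\tau),\,y_I-x_I(k\tau)\rangle/|v_I(k\tau)|^2,&\text{Case 3},\\ (y_a-x_a(k\tau))/p_b(k\tau),&\text{Case 4}.\end{cases}$$

These perturbations belong to $\mathcal X$. For small $\epsilon$, and with the solutions held fixed, the $k$th one changes $\Theta(k\tau)$ at unit rate and leaves the other entries of $\Psi_\tau$ unchanged.

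The solution $x$ spends time $O(\epsilon)$ in the support, and in Case 2 the solution $x'$ avoids it. The perturbation is bounded uniformly in $\epsilon$, and so is its gradient in Cases 3 and 4. Hence the first variations of the solutions that enter $\Theta$ are $O(\epsilon)$. The derivative of $\Psi_\tau$ in these $M$ directions is the identity plus $O(\epsilon)$, which proves the claim.

**Step 4: Propagation along the Graph.** Let $F$ have the properties of Steps 2 and 3. Fix an open time interval and a cell $a\in S$.

(i) *If $x_a$ is constant, then $x^{\bar S}$ is an equilibrium.* By Case 1, $x_{I(a)}$ is constant. Repeat the argument for the cells of $I(a)$, and continue.

(ii) *If $x_a\equiv x'_a$, then $x^{\bar S}\equiv x'^{\bar S}$.* Suppose that $x_{I(a)}\ne x'_{I(a)}$ on a subinterval. By Case 2, applied also with $x$ and $x'$ exchanged, both are constant there. By (i), $x^{\bar S}$ and $x'^{\bar S}$ are distinct equilibria that agree in cell $a$, contrary to (E1). So $x_{I(a)}\equiv x'_{I(a)}$, and we iterate.

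(iii) *If $v_a\equiv0$, then $v^{\bar S}\equiv0$.* Suppose that $v_{I(a)}\ne0$ on a subinterval. By Case 3 and (i), $x^{\bar S}$ is an equilibrium there, and $v^{\bar S}$ contradicts (E2). So $v_{I(a)}\equiv0$, and we iterate.

(iv) *If $p_a\equiv0$, then $p\equiv0$.* Suppose that $p_b\ne0$ on a subinterval, where $b\in S$ and $a\in I(b)$. By Case 4 and (i), $x^{\bar S}$ is an equilibrium there, and $p$ contradicts (E2). So $p_b\equiv0$ for all such $b$. Iteration reaches all of $S$, because $S$ is strongly connected.

**Step 5: Density and Openness.** A linear change of coordinates within agent $i$ maps $\mathcal X$ isomorphically onto a space of the same kind. One such change turns a nonzero row of $g^i$ into a cell. Another turns a nonzero column of $B^i$ into a coordinate vector. By (ii)–(iv), a generic $F\in\mathcal X_Q$ therefore has the following properties on $Q$, for every group $S$ and every agent $i\in S$:

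- Assumption 3(b) holds.
- The linearization of the whole subsystem $\bar S$ is observable from agent $i$ on $[0,1]$.
- System (4) is controllable from agent $i$ on $[0,1]$.

The second property implies observability of (4), by taking the upstream variation to be zero. By Baire's theorem, the vector fields with these properties are dense in $\mathcal X_Q$.

The last two properties are open, because the Gramians are continuous in $(F,x)$ and $Q$ is compact. Suppose that the first fails for a sequence $F_k\to F$, at pairs $x_k,x_k'\in Q$, where $F$ has all three. Along a subsequence the pairs converge, and Assumption 3(b) for $F$ shows that the limits agree on $\bar S$. Divide the difference of the two $\bar S$-solutions by its initial norm. Along a further subsequence, it converges to a nonzero solution of the linearization of $\bar S$ with zero output at agent $i$. This contradicts the second property, so the three properties together define an open set. ∎
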